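# Multiscale Methods for Nonlinear Shape Constraints in Deconvolution: Curvature and the Weak Harnack Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence statements for nonlinear second-order features of a density observed with additive error. They hold in finite samples, simultaneously over locations, scales and features, and need no bound on any derivative. For convex, uniformly elliptic, homogeneous functions of the Hessian we find the exact polynomial order of the smallest region on which a feature can be certified. This order is determined by the optimal exponent in the weak Harnack inequality for the feature, and the lower bound holds at each individual density. When the exponent is below one, the rate is slower than for any linear second-order constraint. For rotation invariant features we characterize when certification is possible at all. Strict concavity can never be certified in dimension two or higher, whereas curvature on the line is no harder than the second derivative.

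## 1 Introduction

The data are independent random vectors
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
in $\mathbb R^d$. The $X_i$ have an unknown density $f$. The errors are independent of them and have a known density $f_\epsilon$, whose Fourier transform decays with polynomial order $r$. Thus $Y_i$ has density $g=f*f_\epsilon$. We assume only that $f$ lies in the class $\mathbb F$ of $C^2$ densities bounded by a known constant $G$.

Estimating derivatives uniformly over $\mathbb F$ is impossible. Nevertheless, Schmidt-Hieber, Munk and Dümbgen [16] showed for $d=1$ how to make simultaneous statements of the form "$Lf<b$ somewhere in this interval", provided $L$ is *linear*. If $L$ has order $m$, a deviation of fixed size is found on intervals of length about $(\log n/n)^{1/(2m+2r+1)}$. The difficulty of the constraint and that of the noise therefore add up. They left nonlinear constraints open, and named curvature as the main example.

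We study this problem in every dimension. For nonlinear constraints the two difficulties need not add up, and we determine how they interact.

### 1.1 Example: Detecting bumps in the plane

Let $d=2$ and let the errors be bivariate Laplace, with characteristic function $(1+|\xi|^2)^{-1}$. For $0\le\tau\le1/2$ put
$$\Phi_\tau(A)=(1-\tau)\lambda_{\max}(A)+\tau\lambda_{\min}(A).$$
The inequality $\Phi_\tau(D^2f)<0$ says that downward bending exceeds upward bending by the factor $\kappa=(1-\tau)/\tau$. For $\tau=1/2$ it means $\Delta f<0$, and for $\tau=0$ it means that the Hessian is negative definite. Both cases are used as definitions of a bump [2].

Suppose that the inequality holds at a point $t$ with $0<f(t)<G$. We want to conclude, with error probability controlled over $\mathbb F$, that it holds somewhere in a small square around $t$. The smallest square for which this can be done is as follows.

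| Feature | Side length |
|---|---|
| $1/4\le\tau\le1/2$ | $n^{-1/10+o(1)}$, as for a linear constraint |
| $0<\tau<1/4$ | $n^{-2\tau/5+o(1)}$ |
| $\tau=0$ (and $\sup f<G$) | none, for any sample size |

One procedure attains all these rates. No procedure improves their exponents, even if it is designed for the particular $f$, $t$ and $\tau$. This remains so when $\Phi_\tau$ is smooth near $D^2f(t)$, so linearizing the constraint predicts the wrong answer.

### 1.2 Elliptic inequalities and multiscale analysis

The function $\Phi_\tau$ is a maximum of linear functions. Hence $\Phi_\tau(D^2f)<b$ asserts that many linear inequalities hold *at the same point*. Linear methods give a separate point for each of them.

The following heuristic explains what a common point costs. To imitate $f$ on a cube of side $h$ by a density satisfying the opposite inequality, add a convex cap of height about $h^2$. Then remove the added mass through narrow wells at mutual distance $\ell$. The weak Harnack inequality, with exponent $p<1$, limits the average depth of the wells to $\ell^{2p}$. The masses balance at $\ell=h^{1/p}$, which is much smaller than $h$. A random pattern of amplitude $h^2$ and wavelength $\ell$ becomes visible when $nh^4\ell^{2r}(\ell h)^{d/2}\gtrsim1$. This suggests the resolution
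$$h=n^{-a^*},\qquad \frac1{a^*}=4+\frac d2+\frac{2r+d/2}{\min(p,1)}.\tag{1}$$
Our main result is that (1) is correct.

### 1.3 Comparison with related work

Multiscale inference on monotonicity is due to Dümbgen and Walther [4] for directly observed densities and to [16] for deconvolution. Eckle, Bissantz and Dette [5] treat directional derivatives in multivariate deconvolution. Proksch, Werner and Munk [13] treat linear functionals in inverse regression. All these methods test linear inequalities.

Hessian eigenvalues are used by Godtliebsen, Marron and Chaudhuri [8], Genovese et al. [6], and Chacón and Fernández Serrano [2]. Their inference targets a smoothed density or relies on further smoothness. Donoho [3] developed the principle that one-sided inference rests on semicontinuity. We know of no earlier sharp rates for nonlinear Hessian constraints without smoothness bounds.

Several tools are borrowed. The confidence set combines medians of block means [12] with risk estimation by sample splitting [14]. The upper bound uses sliding paraboloids as in Savin [15], and the lower bound uses the second moment method [10]. Lattices of truncated singular supersolutions appear in Armstrong, Silvestre and Smart [1, Remark 3.3]. Their conjecture on planar Hessian integrability was settled by Nascimento and Teixeira [11]. The value of the weak Harnack exponent of $\Phi_\tau$ follows from the method of [11] and a chaining argument of Hajłasz [9]. We include a proof, but claim no novelty for it.

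Section 2 constructs the confidence set. Section 3 contains the matching bounds, and Section 4 treats general features. The proofs are in the appendices.

*Notation.* $B(x,\rho)$ is an open ball, $B_\rho=B(0,\rho)$, and $|E|$ is Lebesgue measure. Cubes are closed and parallel to the axes, and $h$ is the side of $Q$. We write $\mathcal F$ for the Fourier transform, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $H^s$ for the $L^2$ Sobolev space. Symmetric matrices carry the usual order and the operator norm. The positive constants $c,C$ may change from line to line and depend on neither $n$ nor the cube. Put
$$q=r+\frac d4,\qquad e_n(h)=\Big(\frac{\log n}{nh^{2r+d}}\Big)^{1/2},\qquad \omega_f(Q)=\max_{x,y\in Q}\|D^2f(x)-D^2f(y)\|.$$

## 2 A multiscale confidence set

**Assumption 1.** For some $r>d/2$, all $\xi$ and all multi-indices $\gamma$,
$$|\mathcal Ff_\epsilon(\xi)|\ge c\langle\xi\rangle^{-r},\qquad |\partial^\gamma\mathcal Ff_\epsilon(\xi)|\le C_\gamma\langle\xi\rangle^{-r-|\gamma|}.$$

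This assumption is in force throughout. The condition $r>d/2$ says that $f_\epsilon\in L^2$.

Fix $\alpha\in(0,1)$ and a probability density $\phi\in C_c^\infty((0,1)^d)$. For a cube $Q=t+[0,h]^d$ write $\phi_Q=h^{-d}\phi((\cdot-t)/h)$, and similarly for other kernels. Divide $Q$ into $J=2^{jd}$ congruent cells $R$ and define the seminorm
$$\|u\|_{Q,j}=\Big(\frac1J\sum_R\langle\phi_R,u\rangle^2\Big)^{1/2}\le\sup_Q|u|.$$
It has two scales. The side of $Q$ localizes the confidence statement, and the side of $R$ is the scale at which we look for wells.

Let $\mathcal Q_n$ be the set of cubes in $[0,1]^d$ with vertices in $n^{-1}\mathbb Z^d$. Let $k$ be the smallest odd integer with
$$n^{d+1}\Big(n+\tbinom{d+2}2\Big)e^{-k/8}\le\alpha/n.$$
Assume $n\ge3k$, and form $3k$ disjoint blocks of $N=\lfloor n/(3k)\rfloor$ observations. For $\psi\in C_c^\infty$, let $T_i(\psi)$ be the mean over block $i$ of $v_\psi(Y)$, where
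$$v_\psi=\mathcal F^{-1}\big(\mathcal F\psi/\mathcal Ff_\epsilon(-\,\cdot)\big).$$
Then $\mathbb ET_i(\psi)=\langle\psi,f\rangle$ and $\operatorname{Var}T_i(\psi)\le G\|v_\psi\|_2^2/N$.

The first $k$ blocks give a quadratic pilot estimate. For $|\gamma|\le2$ fix $K^\gamma\in C_c^\infty((0,1)^d)$ with $\int K^\gamma x^{\gamma'}dx=\mathbb 1\{\gamma=\gamma'\}$ for $|\gamma'|\le2$. Set
$$\widehat P_Q(x)=\sum_{|\gamma|\le2}\operatorname*{med}_{i\le k}T_i(K^\gamma_Q)\,\Big(\frac{x-t}h\Big)^\gamma .$$
The other blocks estimate its squared error:
$$U_{Q,j}=\operatorname*{med}_{i\le k}\frac1J\sum_R\big(T_{k+i}(\phi_R)-\langle\phi_R,\widehat P_Q\rangle\big)\big(T_{2k+i}(\phi_R)-\langle\phi_R,\widehat P_Q\rangle\big).$$
Let $\sigma_{Q,j}^2$ be $G/N$ times the largest eigenvalue of the Gram matrix of $(v_{\phi_R})_R$ in $L^2$, and put $\varrho_{Q,j}^2=\sigma_{Q,j}^2/\sqrt J$. The confidence set is
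$$\mathcal C_n=\Big\{\tilde f\in\mathbb F:\ \|\tilde f-\widehat P_Q\|_{Q,j}^2\le2U_{Q,j}+12\varrho_{Q,j}^2\ \text{ for all }Q\in\mathcal Q_n,\ 0\le j\le\lceil\log_2n\rceil\Big\}.$$

**Theorem 1.** *For every $f\in\mathbb F$ there is an event $E_n$ with $\mathbb P_f(E_n)\ge1-\alpha/n$ on which $f\in\mathcal C_n$ and*
$$\|\tilde f-f\|_{Q,j}\le C\big(h^2\omega_f(Q)+2^{jq}e_n(h)\big)\tag{2}$$
*for all $\tilde f\in\mathcal C_n$, $Q\in\mathcal Q_n$ and $j\ge0$. The constant does not depend on $f$.*

A *feature* is a continuous function $F$, evaluated as $F[f](x)=F(x,f(x),\nabla f(x),D^2f(x))$. Define
$$b_+(Q)=\sup_{\tilde f\in\mathcal C_n}\min_QF[\tilde f],\qquad b_-(Q)=\inf_{\tilde f\in\mathcal C_n}\max_QF[\tilde f].$$
On $E_n$ we have $\min_QF[f]\le b_+(Q)$ and $\max_QF[f]\ge b_-(Q)$ for all cubes and all features. So $F[f]$ takes a value between $b_-(Q)$ and $b_+(Q)$ somewhere in $Q$. These are confidence rectangles in the sense of [16].

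We say that $\mathcal C_n$ *certifies $F<b$ in $Q$* if every $\tilde f\in\mathcal C_n$ has $F[\tilde f]<b$ somewhere in $Q$. This holds in particular if $b_+(Q)<b$.

## 3 Testing for nonlinear shape constraints in deconvolution

**Assumption 2.** The feature is $\Phi(D^2f)$, where $\Phi(A)=\max_{S\in\mathcal A}\operatorname{tr}(SA)$ and $\mathcal A$ is a compact set of positive definite matrices of trace one.

Such a $\Phi$ is nondecreasing, subadditive and positively homogeneous, and $\Phi(A+sI)=\Phi(A)+s$. For $0<\tau\le1/2$, the feature $\Phi_\tau$ is obtained by requiring $S\ge\tau I$.

Let $\mathcal V(\Phi)$ be the set of $v\in C^2(\overline B_4)$ with $v\ge0$, $v(0)\le1$ and $\Phi(-D^2v)\ge-1$. The *weak Harnack exponent* is
$$p(\Phi)=\sup\Big\{p>0:\ \sup_{v\in\mathcal V(\Phi)}\int_{B_1}v^p<\infty\Big\}.$$
The Krylov–Safonov inequality [7, Theorem 9.22] gives $p(\Phi)>0$. For linear $\Phi$ one has $p(\Phi)>1$, and the bound on $\int_{B_1}v$ depends only on $d$ and the ellipticity [7, Theorem 8.18]. Put
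$$\theta_\Phi=q\,\big(1/p(\Phi)-1\big)_+.$$

**Theorem 2.** *Work under Assumption 2. Let $\theta>\theta_\Phi$; if $p(\Phi)>1$, then $\theta=0$ is also allowed. On $E_n$, for all $Q\in\mathcal Q_n$ with $e_n(h)\le1$ and all $t\in Q$,*
$$b_+(Q)\le\Phi(D^2f(t))+C\big(\omega_f(Q)+h^{-2}e_n(h)^{2/(2+\theta)}\big),$$
$$b_-(Q)\ge\Phi(D^2f(t))-C\big(\omega_f(Q)+h^{-2}e_n(h)\big).$$
*The constant does not depend on $f$.*

To state the converse, call a randomized test *valid* if it rejects with probability at most $\alpha$ under every $\tilde f\in\mathbb F$ with $\Phi(D^2\tilde f)\ge b$ throughout $Q$. Let $\pi_n(f,b,Q)$ be the supremum of the power at $f$ over all valid tests. The tests may depend on $f$. Ignoring the data gives $\pi_n\ge\alpha$.

**Theorem 3.** *Work under Assumption 2. Let $f\in\mathbb F$ and $0<f(t)<G$. Let $Q_n\ni t$ be cubes of side $h_n\asymp n^{-a}$, and let $\delta_n\asymp n^{-a'}$, where $a>0$ and $a'\ge0$. Suppose that $D^2f\ge(b_n-\delta_n)I$ on $Q_n$. If*
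$$a(2r+d)+(2a+a')(2+\theta_\Phi)>1,\tag{3}$$
*then $\pi_n(f,b_n,Q_n)\to\alpha$.*

The two theorems give (1).

**Corollary 1.** *Work under Assumption 2. Let $f\in\mathbb F$, $0<f(t)<G$ and $\Phi(D^2f(t))<b$. Let $Q_n\in\mathcal Q_n$ contain $t$ and have side $h_n\asymp n^{-a}$, $a>0$. Put*
$$a^*(\Phi)=\frac1{4+2r+d+2\theta_\Phi}.$$

1. *If $a<a^*(\Phi)$, then for all large $n$, on $E_n$, the set $\mathcal C_n$ certifies $\Phi<b$ in $Q_n$.*
2. *If $a>a^*(\Phi)$, then $\pi_n(f,b,Q_n)\to\alpha$.*

*Proof.* For part 1, choose $\theta>\theta_\Phi$ with $a(4+2r+d+2\theta)<1$. Both error terms in the bound for $b_+$ then tend to zero. For part 2, use Theorem 3 with $a'=0$ and a large constant $\delta_n$. ∎

The boundary (3) is also sharp for vanishing signals. Suppose $D^2f(t)=b_0I$, $\omega_f(Q_n)=o(\delta_n)$ and $b_n=b_0+\delta_n/2$. If the left side of (3) is less than one, Theorem 2 gives $b_+(Q_n)<b_n$. If it exceeds one, Theorem 3 applies.

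By Lemma B.4, $p(\Phi_\tau)=2\tau/(1-2\tau)$ in the plane for $0<\tau<1/2$. This yields the first two rows of the table in Section 1.1.

**Corollary 2.** *For $d=2$ and $0<\tau\le1/2$,*
$$\frac1{a^*(\Phi_\tau)}=2r+6+(2r+1)\frac{(1-4\tau)_+}{2\tau}.$$

## 4 Confidence statements for general features

### 4.1 Curvature on the line

**Theorem 4.** *Let $d=1$, and let $F(x,f',f'')$ be locally Lipschitz and nondecreasing in its last argument. On $E_n$, for all $Q\in\mathcal Q_n$ with $\delta:=\omega_f(Q)+h^{-2}e_n(h)\le1$,*
$$b_+(Q)\le\max_QF[f]+C\delta,\qquad b_-(Q)\ge\min_QF[f]-C\delta.$$
*Here $C$ may depend on $F$ and $\|f\|_{C^2[0,1]}$.*

In particular, the curvature $f''/(1+f'^2)^{3/2}$ is resolved on intervals of length of order $(\log n/n)^{1/(5+2r)}$. This is the rate of [16] for $f''$.

### 4.2 Which features can be certified

A feature inherits the resolution of any $\Psi$ that controls it in the following sense.

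**Theorem 5.** *Let $F$ be nondecreasing in the Hessian, and let $\Psi$ satisfy Assumption 2. Suppose there is a constant $\Lambda$ such that $F[\tilde f](x)\ge b$ implies $\Psi(D^2\tilde f(x))\ge-\Lambda$, for all $\tilde f\in\mathbb F$ and $x\in[0,1]^d$. Let $F[f](t)<b$, and let $Q_n\in\mathcal Q_n$ contain $t$ and have side $h_n\asymp n^{-a}$, with $0<a<a^*(\Psi)$. Then for all large $n$, on $E_n$, the set $\mathcal C_n$ certifies $F<b$ in $Q_n$.*

For example, $F[f]=\Psi(fD^2f-\nabla f\otimes\nabla f)$ with $b=0$ describes the sign of $\Psi(D^2\log f)$.

Among rotation invariant features there is a dichotomy, which needs no convexity.

**Theorem 6.** *Let $d\ge2$. Let $\Phi$ be continuous, nondecreasing, positively homogeneous and invariant under orthogonal conjugation. Let $e$ be a unit vector.*

1. *If $\Phi(-e\otimes e)<0$, then Theorem 5 applies to $\Phi$ with $b=0$ and some $\Psi$. So $\Phi<0$ is certified on cubes that shrink at a polynomial rate.*
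2. *If $\Phi(-e\otimes e)=0$, then $\pi_n(f,0,Q)=\alpha$ for every $n$, every cube $Q$ and every $f\in\mathbb F$ with $\sup f<G$. This part holds for every error density.*

Part 2 applies to every eigenvalue except the smallest. Thus the data can never establish that the Hessian has two negative eigenvalues at a common point of $Q$.

## 5 Outlook and discussion

For linear constraints the resolution depends on $m+r$. Under Assumption 2, the reciprocal of the resolution exponent contains the additional term $(2r+d/2)(1/p(\Phi)-1)_+$, in which the noise and the constraint multiply. The set $\mathcal C_n$ adapts to this term without being given $\Phi$ or $p(\Phi)$.

Our results identify exponents, and leave constants and subpolynomial factors open. The lower bound uses $r>d/2$, because under rougher noise a single well may be visible. We have not found the exact exponent for general nonconvex features, or for the mean curvature of the graph when $d\ge2$. We have also not addressed the efficient computation of $b_\pm$.

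## Appendix A: Proofs of the main theorems

### Proof of Theorem 1

Let $\ell=2^{-j}h$. The $\phi_R$ have disjoint supports, so
$$\Big\|\sum_R c_R\phi_R\Big\|_{H^s}^2\le C\ell^{-2s-d}\sum_R c_R^2$$
for integers $s\ge0$. By Hölder's inequality in the Fourier domain, this also holds for $s=r$. Since $\|v_\psi\|_2\le C\|\psi\|_{H^r}$ and $1/N\le C\log n/n$, we obtain
$$\varrho_{Q,j}\le C2^{jq}e_n(h),\qquad \operatorname{Var}T_i(K_Q^\gamma)\le Ce_n(h)^2.$$

If each of $k$ independent variables lies in a given interval with probability at least $3/4$, their median lies in it with probability at least $1-e^{-k/8}$. By Chebyshev's inequality, each coefficient of $\widehat P_Q$ is within $Ce_n(h)$ of $\langle K^\gamma_Q,f\rangle$ with this probability. The kernels reproduce quadratic polynomials, so on these events Taylor's formula gives
$$\sup_Q|\widehat P_Q-f|\le C\big(h^2\omega_f(Q)+e_n(h)\big).\tag{4}$$

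Now condition on the first $k$ blocks. Put $D=\|f-\widehat P_Q\|_{Q,j}$ and drop the indices $Q,j$. The vector $(T_i(\phi_R))_R$ has covariance at most $\sigma^2I$. Hence each variable in the median defining $U$ has mean $D^2$ and variance at most
$$2\sigma^2D^2/J+\sigma^4/J\le2\varrho^2D^2+\varrho^4.$$
Two standard deviations are at most $D^2/2+6\varrho^2$. So with probability at least $1-e^{-k/8}$,
$$D^2\le2U+12\varrho^2\le3D^2+24\varrho^2.\tag{5}$$

Let $E_n$ be the intersection of all these events. There are at most $n^{d+1}$ cubes and $n$ levels, so $\mathbb P_f(E_n)\ge1-\alpha/n$. The left inequality in (5) gives $f\in\mathcal C_n$. The right one and (4) give (2) for $j\le\lceil\log_2n\rceil$. For larger $j$, we have $2^{jq}e_n(h)\ge1$ because $q>1/2$, while $\|\tilde f-f\|_{Q,j}\le G$. ∎

Theorems 2 and 5 rest on the following consequence of (2).

**Lemma A.1.** *Let $\Phi$ and $\theta$ be as in Theorem 2, and let $\Lambda\ge1$. There is a constant $C_\Lambda$ such that the following holds on $E_n$. Let $Q\in\mathcal Q_n$, $e_n(h)\le1$ and*
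$$\eta\ge C_\Lambda\big(h^2\omega_f(Q)+e_n(h)^{2/(2+\theta)}\big).$$
*Let $u=\pm(\tilde f-f)$ with $\tilde f\in\mathcal C_n$, and suppose that $\Phi(D^2u)\ge-\Lambda\eta/h^2$ on $Q$. Then at some $y\in Q$,*
$$|u(y)|\le\eta,\qquad|\nabla u(y)|\le50\eta/h,\qquad D^2u(y)\le400\eta h^{-2}I.$$

*Proof.* Define $p\in(0,1]$ by $\theta=q(1/p-1)$, so that $p<p(\Phi)$. Rescale $Q$ to the unit cube and apply Lemma B.1 to $u/\eta$, with $M=\max(1,G/\eta)$. There $\ell_*^q=\min(1,\eta/G)^{\theta/2}$. By (2), the hypothesis (10) holds once
$$Ch^2\omega_f(Q)\le c_0\eta/2\qquad\text{and}\qquad Ce_n(h)\le c_0\eta\ell_*^q/2.$$
Both are true if $C_\Lambda$ is large. ∎

### Proof of Theorem 2

Take the smallest $\eta$ allowed in Lemma A.1 for $\Lambda=1$, and let $u=\tilde f-f$. Either $\Phi(D^2u)$ is negative somewhere in $Q$, or the lemma applies. In both cases $\Phi(D^2u(y))\le400\eta/h^2$ at some $y\in Q$. By subadditivity,
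$$\Phi(D^2\tilde f(y))\le\Phi(D^2f(t))+\omega_f(Q)+400\eta/h^2.$$
This bounds $b_+$.

For $b_-$, choose $S\in\mathcal A$ attaining the maximum at $D^2f(t)$. Repeat the argument with the linear feature $\operatorname{tr}(S\,\cdot)$, with $\theta=0$ and $u=f-\tilde f$. The constants are uniform in $S$. This gives $y\in Q$ with
$$\operatorname{tr}(SD^2\tilde f(y))\ge\Phi(D^2f(t))-C\big(\omega_f(Q)+h^{-2}e_n(h)\big),$$
and the left side is at most $\Phi(D^2\tilde f(y))$. ∎

### Proof of Theorem 3

We drop the index $n$ and put $\eta=\delta h^2$. Condition (3) says that $nh^{2r+d}\eta^{2+\theta_\Phi}$ tends to zero at a polynomial rate. Define
$$\langle\Delta,\Delta'\rangle_*=\int\frac{(\Delta*f_\epsilon)(\Delta'*f_\epsilon)}g,$$
with $0/0=0$. We construct a random function $\Delta$, supported in $B(t,Ch)$, such that $f+\Delta\in\mathbb F$ and $\Phi(D^2(f+\Delta))\ge b$ on $Q$ for every realization. Let $\Delta'$ be an independent copy. The likelihood ratio of the resulting mixture with respect to $\mathbb P_f$ has second moment
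$$\mathbb E(1+\langle\Delta,\Delta'\rangle_*)^n\le\mathbb E\exp(n\langle\Delta,\Delta'\rangle_*).\tag{6}$$
If this tends to one, the total variation distance tends to zero and the theorem follows.

Suppose first that $\theta_\Phi=0$. Choose $\psi\in C_c^\infty$ equal to $|x|^2$ on $[-1,1]^d$, with vanishing moments up to order $\lceil r\rceil$. Put $\Delta=\eta\psi((\cdot-t)/h)$. For large $n$ we have $f+\Delta\in\mathbb F$, and $D^2(f+\Delta)\ge bI$ on $Q$. Lemma B.5 gives $n\|\Delta\|_*^2\le Cn\eta^2h^{2r+d}\to0$.

From now on $p:=p(\Phi)<1$, which forces $d\ge2$.

*Step 1: Scales.* Let $M=(c_1/\eta)^{1/p}$ with $c_1$ small. Lemma B.3 gives $w\in C^2$ supported in $B_{1/4}$ with
$$0\le w\le M,\qquad\Phi(-D^2w)\ge-1,\qquad\mu:=\int w=cM^{1-p}.$$
With a large constant $C_1$ and a small $\iota>0$, put
$$\ell=C_1h\mu^{-1/2}\asymp h\eta^{(1/p-1)/2},\qquad K=n^\iota,\qquad\lambda=K\ell .$$
We choose $\iota$ so that
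$$\lambda/h\to0,\qquad nh^{2r+d}\eta^{2+\theta_\Phi}K^{2q}\to0.\tag{7}$$

*Step 2: A randomly bent lattice.* The wells must be disjoint, uniformly distributed in expectation, and nearly invisible at low frequencies. Let $\chi\in C_c^\infty((-1,1)^d)$ be nonnegative and equal to one on $[-\frac12,\frac12]^d$. Let $(U_i)_{i\in\mathbb Z^d}$ be independent and uniform on $[0,1]^d$, and set
$$T(x)=x+\ell\sum_i\chi(x/\lambda-i)\,U_i.$$
For large $n$, $\|DT-I\|\le C/K\le1/2$. So $T$ is a diffeomorphism, and the points $x_z=T^{-1}(\ell z)$, $z\in\mathbb Z^d$, are at least $2\ell/3$ apart. Let $Z$ be the measure with mass $\ell^d/\det DT(x_z)$ at each $x_z$.

We claim that $\mathbb EZ$ is Lebesgue measure. For every $x$, some $\chi(x/\lambda-i)$ equals one, so $T(x)/\ell$ is uniform modulo $\mathbb Z^d$. Let $\Pi_s$ be the $\mathbb Z^d$-periodization of $s^{-d}\phi(\cdot/s)$. Then $\mathbb E\,\Pi_s(T(x)/\ell)=1$. For $u\in C_c$, a change of variables shows that $\int u(x)\Pi_s(T(x)/\ell)\,dx\to Z(u)$ boundedly as $s\to0$. The claim follows.

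Let $\psi\in C_c^\infty$ be nonnegative and equal to $|x|^2$ on $[-2,2]^d$, and put $\psi_h=\psi((\cdot-t)/h)$. Normalize the functions $\chi(\cdot/\lambda-i)$ to a partition of unity $(\chi_i)$, and define
$$\nu_i=\chi_i\psi_h\,(Z-dx).$$
The signed measure $\nu_i$ has mean zero and is supported in $W_i=\lambda(i+(-1,1)^d)$. It depends only on the $U_{i'}$ with $|i'-i|_\infty\le1$. It vanishes outside a deterministic set of $I_n\le C(h/\lambda)^d$ indices.

For every realization, every integer $m>d$ and every smooth $u$,
$$|\nu_i(u)|\le C\lambda^d\sup_{W_i}|u|,\qquad|\nu_i(u)|\le C_m\lambda^dK^{-m}\max_{|\gamma|\le m}\lambda^{|\gamma|}\sup_{W_i}|\partial^\gamma u|.\tag{8}$$
The first bound follows by counting atoms, and needs only continuity of $u$. For the second, put $\tilde u=(\chi_i\psi_hu/\det DT)\circ T^{-1}$. Poisson summation gives
$$\nu_i(u)=\ell^d\sum_z\tilde u(\ell z)-\int\tilde u=\sum_{z\ne0}\mathcal F\tilde u(2\pi z/\ell),$$
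which is bounded by $C_m\ell^m\max_{|\gamma|=m}\|\partial^\gamma\tilde u\|_1$. The map $x\mapsto T(\lambda x)/\lambda$ and its inverse have uniformly bounded derivatives of each positive order, and $\lambda\le h$. This proves (8). Fix $m$ so large that $K^{-m}\le\lambda^r$.

*Step 3: The perturbation.* Let $w_\ell=\mu^{-1}\ell^{-d}w(\cdot/\ell)$, a probability density. Put
$$\bar z=\frac{Z(\psi_h)}{\int\psi_h},\qquad\Delta=\eta\,(\bar z\,\psi_h\,dx-\psi_hZ)*w_\ell .$$
By (8), $\bar z\to1$ uniformly. We have $\int\Delta=0$. The translates $w_\ell(\cdot-x_z)$ have disjoint supports, so $-C\eta M/\mu\le\Delta\le C\eta$. Since $\eta M/\mu\le Cc_1$, we get $f+\Delta\in\mathbb F$ for small $c_1$ and large $n$.

On $Q$, the first term of $\Delta$ has Hessian $2\bar z\delta I$. Near any point, the second term has the form $-s\eta\mu^{-1}w((\cdot-x_z)/\ell)$ with $0\le s\le C$. Hence on $Q$,
$$\Phi(D^2(f+\Delta))\ge b-\delta+2\bar z\delta-\frac{C\eta}{\mu\ell^2}=b+\Big(2\bar z-1-\frac C{C_1^2}\Big)\delta\ge b$$
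for large $C_1$ and $n$.

*Step 4: Almost orthogonality.* Since $r>d/2$,
$$\sum_i\sup_{W_i}|u|^2\le C\lambda^{-d}\int\langle\lambda\xi\rangle^{2r}|\mathcal Fu(\xi)|^2d\xi.$$
To see this, rescale to $\lambda=1$ and pick one point in each $W_i$. The Gram matrix of the corresponding point masses in $H^{-r}$ is bounded by Schur's test, because $\mathcal F^{-1}\langle\cdot\rangle^{-2r}$ is bounded and decays exponentially.

Split $u\in H^r$ at frequency $1/\lambda$. Use the first bound in (8) for the high frequencies and the second for the low ones. With suprema taken over realizations,
$$\sum_i\sup|\nu_i(u)|^2\le C\lambda^{2r+d}\|u\|_{H^r}^2+C\lambda^dK^{-2m}\|u\|_2^2\le C\lambda^{2r+d}\|u\|_{H^r}^2.$$
The same bound holds for $\nu_i'=\nu_i(1)\,\psi_h\,dx/\int\psi_h$, since
$$\sum_i\sup|\nu_i'(u)|^2\le CI_n\lambda^{2d}K^{-2m}h^{-d}\|u\|_2^2.$$

Now $\Delta=\sum_i\Delta_i$ with $\Delta_i=\eta(\nu_i'-\nu_i)*w_\ell$, and convolution with $w_\ell$ is a contraction on $H^{-r}$. Duality and Lemma B.5 give
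$$\Big\|\sum_ic_i\Delta_i\Big\|_*^2\le V\sum_ic_i^2,\qquad V=C\eta^2\lambda^{2r+d}.\tag{9}$$
This holds even if a different realization is chosen for each $i$.

*Step 5: The second moment.* Condition on $\Delta'$. By (9) and its dual form,
$$\sum_i\sup\langle\Delta_i,\Delta'\rangle_*^2\le V\|\Delta'\|_*^2\le V^2I_n.$$
The variables $\langle\Delta_i,\Delta'\rangle_*$ are centered, and independent within each of the $3^d$ residue classes of $i$ modulo 3. Hölder's inequality and Hoeffding's lemma bound (6) by $\exp(3^dn^2V^2I_n/2)$. Finally, by (7),
$$nV\sqrt{I_n}\le Cn\eta^2h^{2r+d}(\lambda/h)^{2q}\le Cnh^{2r+d}\eta^{2+\theta_\Phi}K^{2q}\to0.\qquad∎$$

### Proof of Theorem 4

Let $Q=[t,t+h]$ and $u=\pm(\tilde f-f)(t+h\,\cdot)$ on $[0,1]$. By (2) with $j=3$, each of the eight cells contains a point where $|u|\le\eta:=C\delta h^2$. Take such points $x_1\le\frac18$, $x_2\in[\frac38,\frac12]$ and $x_3\ge\frac78$.

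The function $u(x)-40\eta(x-x_2)^2$ is at least $-\eta$ at $x_2$, and less than $-\eta$ at $x_1$ and $x_3$. So it has an interior maximum, where $|u'|\le80\eta$ and $u''\le80\eta$. At the corresponding point of $Q$,
$$|\tilde f'-f'|\le C\delta h,\qquad\pm(\tilde f''-f'')\le C\delta.$$
Monotonicity and the local Lipschitz property of $F$ give both bounds. ∎

### Proof of Theorem 5

Choose $\delta>0$ with $F(t,f(t),\nabla f(t),D^2f(t)+400\delta I)<b$, and put $\eta=\delta h_n^2$. Suppose $\tilde f\in\mathcal C_n$ has $F[\tilde f]\ge b$ on $Q_n$. Then
$$\Psi(D^2(\tilde f-f))\ge-\Lambda-\max_{[0,1]^d}\|D^2f\|\ge-\Lambda'\eta/h_n^2\quad\text{on }Q_n,$$
with $\Lambda'\ge1$ independent of $n$ and $\tilde f$. Since $a<a^*(\Psi)$, Lemma A.1 applies for large $n$ and $\theta$ close to $\theta_\Psi$. At the point $y$ that it provides,
$$F[\tilde f](y)\le F\big(y,\tilde f(y),\nabla\tilde f(y),D^2f(y)+400\delta I\big).$$
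The right side is less than $b$ for large $n$, uniformly in $\tilde f$. This is a contradiction. ∎

### Proof of Theorem 6

*Part 1.* Choose $s\in(0,1)$ with $\Phi(sI-e\otimes e)<0$. The feature
$$\Psi(A)=(1-s)\lambda_{\max}(A)+s\operatorname{tr}(A)/d$$
satisfies Assumption 2. It suffices to show that $\Psi(A)<0$ implies $\Phi(A)<0$.

Let $\Psi(A)<0$ and $\beta=\lambda_{\max}(A)-\lambda_{\min}(A)$. Then $\lambda_{\max}(A)<s\beta$. Take $e$ to be an eigenvector for $\lambda_{\min}(A)$. If $\beta>0$, then
$$A\le\lambda_{\max}(A)I-\beta e\otimes e\le\beta(sI-e\otimes e).$$
If $\beta=0$, then $A\le-|\lambda_{\min}(A)|\,e\otimes e$ with $\lambda_{\min}(A)<0$. In both cases $\Phi(A)<0$.

*Part 2.* Call $\zeta\in C_c^\infty$ a bump if $0\le\zeta\le1$ and $\zeta$ is a nonincreasing function of the distance from some point. The $d-1$ tangential eigenvalues of $-D^2\zeta$ are nonnegative, so $\Phi(-D^2\zeta)\ge0$. The same holds for a finite sum of bumps with disjoint supports.

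Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal one near $Q$. Put $\bar f=f+\chi(\sup f-f)$ and $\zeta_\infty=(\bar f-f)/\bar f$, with $0/0=0$. Then $0\le\zeta_\infty\le1$, and $\zeta_\infty$ has compact support.

Consider the grid of mesh $1/k$. By Vitali's covering theorem, each cell contains a finite sum of disjoint bumps whose average over the cell is at least $1-1/k$. Multiply this sum by the cell average of $\zeta_\infty$ and add over the cells. The resulting functions $\zeta_k$ converge to $\zeta_\infty$ weakly-$*$ in $L^\infty$.

Put $f_k=\bar f(1-\zeta_k)$. Since $\bar f$ is constant near $Q$, we have $\Phi(D^2f_k)\ge0$ on $Q$. The functions $f_k-f$ are uniformly bounded, have a common compact support, and tend to zero weakly-$*$. Hence $\int f_k\to1$. Approximating $f_\epsilon$ in $L^1$ by continuous functions of compact support shows that $f_k*f_\epsilon\to g$ in $L^1$.

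So $f_k/\int f_k$ lies in $\mathbb F$ for large $k$ and satisfies the null hypothesis. For fixed $n$, the corresponding law of the sample converges to $\mathbb P_f$ in total variation. Every valid test therefore has power at most $\alpha$ at $f$. ∎

## Appendix B: Technical results

In Lemmas B.1–B.3, $\Phi$ satisfies Assumption 2. The first lemma is a local maximum principle whose hypothesis involves only local averages.

**Lemma B.1.** *Let $0<p\le1$, $p<p(\Phi)$ and $\Lambda\ge1$. There is $c_0>0$ with the following property. Let $M\ge1$, $\ell_*=M^{-(1/p-1)/2}$ and $Q=[0,1]^d$. Suppose $u\in C^2(Q)$ satisfies $|u|\le M$, $\Phi(D^2u)\ge-\Lambda$ and*
$$\|u\|_{Q,j}\le c_0\max\{1,(2^j\ell_*)^q\}\quad\text{for all }j\ge0.\tag{10}$$
*Then $|u(y)|\le1$, $|\nabla u(y)|\le50$ and $D^2u(y)\le400I$ at some $y\in Q$. The constant $c_0$ depends on $\Phi$ only through bounds on its ellipticity and on $\sup_{\mathcal V(\Phi)}\int_{B_1}v^p$.*

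*Proof.* Let $x_c$ be the center of $Q$. We first show that $u\le1$ on $\overline B(x_c,1/4)$.

Suppose not. Put $s=q+d/2$, and let $x_0$ maximize $(\frac12-|x-x_c|)^su(x)$ over $\overline B(x_c,1/2)$. Write $\rho=\frac12-|x_0-x_c|$ and $H=u(x_0)$. Then
$$H\ge(4\rho)^{-s}\ge2^{-s},\qquad u\le2^sH\ \text{ on }B':=\overline B(x_0,\rho/2).$$

Put $A=2^{s+8}H/\rho^2\ge1$. For each $z$ with $A|z-x_0|^2\le H/2$, let $y$ maximize $u-A|\cdot-z|^2$ over $B'$. The maximum is at least $H/2$, so $A|y-z|^2\le2^sH$. Hence $|y-z|\le\rho/16$ and $|y-x_0|\le\rho/8$. In particular $y$ is interior, and
$$z=y-\frac{\nabla u(y)}{2A},\qquad D^2u(y)\le2AI.$$
Since $\Phi(D^2u(y))\ge-\Lambda$, uniform ellipticity also gives $D^2u(y)\ge-CAI$. So the map $y\mapsto z$ has bounded Jacobian on the compact set $\Gamma$ of all these maximizers. Its image contains a ball of radius $c\rho$, and the area formula gives $|\Gamma|\ge c\rho^d$.

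Let $c_1\le1/(16\sqrt d)$, and choose $j$ so that $\ell=2^{-j}$ lies in $(c_1\rho\ell_*/2,\,c_1\rho\ell_*]$. Let $R$ be a cell of level $j$ containing some $y\in\Gamma$, with corresponding $z$. On $B'$ define
$$v(x)=u(y)-A|y-z|^2+A|x-z|^2-u(x).$$
Then
$$0\le v\le CM,\qquad v(y)=0,\qquad u\ge H/2-v,\qquad\Phi(-D^2v)\ge-(\Lambda+2)A.$$
The function $v(y+\sqrt d\,\ell\,\cdot)/((\Lambda+2)Ad\ell^2)$ thus belongs to $\mathcal V(\Phi)$. As $R\subset\overline B(y,\sqrt d\,\ell)$ and $M^{1-p}\ell_*^{2p}=1$,
$$\langle\phi_R,v\rangle\le CM^{1-p}\ell^{-d}\int_Rv^p\le CM^{1-p}(A\ell^2)^p\le Cc_1^{2p}H^p.$$
Because $H\ge2^{-s}$, we can fix $c_1$ so that this is at most $H/4$. Then $\langle\phi_R,u\rangle\ge H/4$ for every cell meeting $\Gamma$, and
$$\|u\|_{Q,j}^2\ge(H/4)^2|\Gamma|\ge c\rho^{d-2s}=c\rho^{-2q}.$$
But (10) gives $\|u\|_{Q,j}\le c_0(2/(c_1\rho))^q$. For small $c_0$ this is a contradiction.

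Next apply (10) at a fixed level whose cells have diameter at most $1/8$. For small $c_0$ it gives a point $x_1$ with $|x_1-x_c|\le1/8$ and $u(x_1)\ge-1$. On the boundary of $B(x_1,1/8)$, the function $u-200|\cdot-x_1|^2$ is less than $-1$. So it has an interior maximum, and that point has the stated properties. ∎

A *well* is a nonnegative $w\in C^2(\mathbb R^d)$, supported in $B_{1/4}$, with $\Phi(-D^2w)\ge-1$. The next lemma shows that wells have tails as heavy as those of general supersolutions.

**Lemma B.2.** *Let $d\ge2$. There is $c>0$ such that for every $v\in\mathcal V(\Phi)$ and $M\ge1$, some well $w\le M$ satisfies $|\{w\ge cM\}|\ge c\,|\{v>M\}\cap B_1|$.*

*Proof.* By continuity and a partition of unity, there is a smooth map $S$ from $\overline B_4$ into the convex hull of $\mathcal A$ with $Lv:=\operatorname{tr}(SD^2v)\le2$. The function $\bar v=v+16-|x|^2$ is nonnegative, with $L\bar v\le0$ and $\bar v(0)\le17$.

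We may assume that $\{v>M\}\cap B_1$ is nonempty. Let $\Omega$ be a finite union of disjoint closed balls in this set, covering at least half of its measure. Solve $LU=0$ in $B_4\setminus\Omega$, with $U=1$ on $\Omega$ and $U=0$ on $\partial B_4$. The maximum principle gives $MU\le\bar v$ and
$$\min_{\partial B_2}U\le U(0)\le17/M.$$
The shell $\Sigma=\{3/2\le|x|\le3\}$ is connected. By the Harnack inequality [7, Corollary 9.25], $\max_\Sigma U\le C\min_\Sigma U$, with $C$ depending only on $d$ and the ellipticity. Hence $MU\le C_1$ on $\Sigma$.

Fix a smooth concave $\beta$ on $[0,\infty)$ with $\beta(0)=0$, $0\le\beta'\le1$, and $\beta=1/2$ on $[3/4,\infty)$. The function $w_1=2+M\beta(U)$ is smooth in $B_4$ and satisfies $Lw_1\le0$. Moreover $2\le w_1\le3M$, with $w_1\ge M/2$ on $\Omega$ and $w_1\le C_1+2$ on $\Sigma$.

It remains to cut $w_1$ off. Let $\zeta\ge0$ be smooth, equal to $C_1+4$ on $B_2$ and zero outside $B_{5/2}$. Let
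$$\min{}_*(x,y)=\big(x+y-\vartheta(x-y)\big)/2,$$
where $\vartheta$ is smooth and convex with $\vartheta(s)=|s|$ for $|s|\ge1$. Define $w_2$ as $w_1$ on $B_2$, as $\min_*(w_1,\zeta)$ on $\Sigma$, and as zero outside $B_{5/2}$. These definitions agree on the overlaps. The function $\min_*$ is concave, and its partial derivatives are nonnegative with sum one. Therefore $0\le w_2\le3M$ and $Lw_2\le C$. A small constant multiple of $w_2(12\,\cdot)$ is the required well. ∎

**Lemma B.3.** *Let $d\ge2$ and $p(\Phi)<\infty$. There is $c>0$ such that for every $M>1$, some well $w\le M$ has $\int w=cM^{1-p(\Phi)}$.*

*Proof.* Put $m(M)=\sup_{v\in\mathcal V(\Phi)}|\{v>M\}\cap B_1|$. We claim that for every well $w$ and every $M'\ge3$,
$$|\{w>MM'\}|\le C_0\,m(M)\,|\{w>M'\}|,\tag{11}$$
with $C_0$ depending only on $d$.

Let $O=\{w>M'\}$. By the Vitali lemma there are disjoint balls $B(x_i,\rho_i)\subset O$, with $\rho_i=\operatorname{dist}(x_i,O^c)\le1/4$, whose fivefold enlargements cover $O$. Let $y_i\in O^c$ be nearest to $x_i$. The balls $B(y_i,6\rho_i)$ cover $O$, and $w(y_i+6\rho_i\,\cdot)/M'\in\mathcal V(\Phi)$. So the left side of (11) is at most $m(M)\sum_i(6\rho_i)^d$, which proves the claim.

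Suppose that $C_0m(M_0)\le M_0^{-p}$ for some $M_0>1$ and $p>p(\Phi)$. Iterating (11) gives $|\{w>M\}|\le CM^{-p}$ for all wells and all $M>0$. By Lemma B.2, $m(M)\le CM^{-p}$ for $M\ge1$. This implies $p(\Phi)\ge p$, a contradiction.

Hence $C_0m(M)\ge M^{-p(\Phi)}$ for every $M>1$. Lemma B.2 now gives a well $w\le M$ with $\int w\ge cM^{1-p(\Phi)}$. Multiplying it by a number at most one gives equality. ∎

The proof of the next lemma integrates the area formula over all openings of the touching paraboloids, as in [11], and then chains as in [9]. The extremal function is that of [1].

**Lemma B.4.** *For $d=2$ and $0<\tau<1/2$, we have $p(\Phi_\tau)=2/(\kappa-1)$, where $\kappa=(1-\tau)/\tau$.*

*Proof.* Let $|x_1|=1/2$ and $v_0=(2|x-x_1|)^{1-\kappa}$. Direct calculation gives $\Phi_\tau(-D^2v_0)=0$ away from $x_1$. With $\beta$ from the proof of Lemma B.2, the function $M\beta(v_0/M)$ lies in $\mathcal V(\Phi_\tau)$. It equals $M/2$ on a disc of area $cM^{-2/(\kappa-1)}$. Letting $M\to\infty$ shows $p(\Phi_\tau)\le2/(\kappa-1)$.

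For the converse, let $w$ be a well and $u=w-|x|^2/2$. Then $\Phi_\tau(-D^2u)\ge0$. So the smaller eigenvalue of $D^2u(x)$ is some $-s(x)\le0$, and the larger one is at most $\kappa s(x)$. Let $\Theta(x)$ be the least $T\ge2$ such that
$$u(y)\ge u(x)+\nabla u(x)\cdot(y-x)-\tfrac T2|y-x|^2\quad\text{for all }y.$$
The function $\Theta$ is bounded and equals 2 outside $B_1$.

Let $T\ge2$. Minimizing $u+\frac T2|\cdot-z|^2$ shows that $x\mapsto x+\nabla u(x)/T$ maps $\{\Theta\le T\}$ onto $\mathbb R^2$. Outside $B_1$ this map is multiplication by $1-1/T$. On $\{\Theta\le T\}$ its derivative is positive semidefinite. The area formula therefore gives
$$\pi(1-1/T)^2\le\int_{B_1\cap\{\Theta\le T\}}(1-s/T)(1+\kappa s/T),$$
and consequently
$$|\{\Theta>T\}|\le\frac{2\pi}T+\int_{B_1\cap\{\Theta\le T\}}\Big(\frac{(\kappa-1)s}T-\frac{\kappa s^2}{T^2}\Big).$$

Let $0<\varepsilon<2/(\kappa+1)$. Multiply by $\varepsilon T^{\varepsilon-1}$, integrate over $T>2$, and maximize the resulting quadratic in $s/\Theta$:
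$$\int_{B_1}\Theta^\varepsilon\le C+\varepsilon\int_{B_1}\Theta^\varepsilon\Big(\frac{\kappa-1}{1-\varepsilon}\frac s\Theta-\frac\kappa{2-\varepsilon}\frac{s^2}{\Theta^2}\Big)\le C+\frac{(\kappa-1)^2}{4\kappa}\Big(\frac1{(1-\varepsilon)^2}-1\Big)\int_{B_1}\Theta^\varepsilon .$$
The last coefficient increases in $\varepsilon$ and equals one at $\varepsilon=2/(\kappa+1)$. Hence $|\{\Theta>T\}|\le CT^{-\varepsilon}$, uniformly over wells.

Put $W(T)=\sup\{w(x):\Theta(x)\le T\}$, and let $\Theta(x)\le2T$. For large $C'$, the half-disc
$$\{y:\ |y-x|\le C'T^{-\varepsilon/2},\ \nabla w(x)\cdot(y-x)\ge0\}$$
contains a point $y$ with $\Theta(y)\le T$. For this point $w(x)\le w(y)+T|y-x|^2$. So $W(2T)\le W(T)+CT^{1-\varepsilon}$. The same argument with $y\notin B_1$ gives $W(2)\le C$.

Summing over dyadic $T$ yields $W(T)\le CT^{1-\varepsilon}$, and thus $|\{w>M\}|\le CM^{-\varepsilon/(1-\varepsilon)}$. By Lemma B.2, $p(\Phi_\tau)\ge\varepsilon/(1-\varepsilon)$. Let $\varepsilon\uparrow2/(\kappa+1)$. ∎

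The last lemma is the reason why Theorem 3 needs no condition on the tails of $f$.

**Lemma B.5.** *Let $f\in\mathbb F$ and $f(t)>0$. There are $\rho,C>0$ such that $\|\Delta\|_*\le C\|\Delta\|_{H^{-r}}$ for all bounded $\Delta$ supported in $B(t,\rho)$.*

*Proof.* Take $t=0$, and choose $\rho$ with $f\ge c$ on $B_{4\rho}$. Then $g(y)\ge c\int_{B(y,4\rho)}f_\epsilon$.

The derivative bounds in Assumption 1 imply that $f_\epsilon$ is smooth away from the origin, with all derivatives decaying faster than any power [17, Chapter VI, §4]. If $f_\epsilon$ vanished near the origin it would be a Schwartz function, contradicting the lower bound in Assumption 1. Hence $g\ge c$ on $\overline B_{3\rho}$. This ball contributes at most $C\|\Delta*f_\epsilon\|_2^2\le C\|\Delta\|_{H^{-r}}^2$.

Let $|y|>3\rho$, $B=B(y,2\rho)$ and $m=\lceil r\rceil$. Inserting a cutoff gives
$$|\Delta*f_\epsilon(y)|\le C\|\Delta\|_{H^{-r}}\|f_\epsilon\|_{C^m(B)}.$$
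By the Gagliardo–Nirenberg inequality,
$$\|f_\epsilon\|_{C^m(B)}^2\le C\|f_\epsilon\|_{L^1(B)}\|f_\epsilon\|_{C^{2m+d}(B)}\le Cg(y)\langle y\rangle^{-d-1}.$$
Divide by $g(y)$ and integrate. ∎
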